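# The Memory Cost of Unequal Covariances in Gaussian Class-Incremental Learning: Characterization, Limits, and a Routing Fix

Claude

*Autonomous unpublished manuscript*

## Abstract

When Gaussian classes in $\mathbb R^d$ share one covariance, a class-incremental learner can match the jointly trained linear head with about $d$ stored numbers per class. When the covariances differ, the usual remedy stores each of them, at $d^2$ numbers per class. We determine how much is necessary. Memory is the number of bits kept between tasks, computation is unrestricted, and the target is the error of the best linear head plus a fixed $\varepsilon<0.1$. For Gaussian classes with $n\ge d\cdot\mathrm{polylog}$ samples each, the optimal worst-case memory per class is
$$d^{3/2}+d^3/n,$$
up to factors polylogarithmic in the dimension, the number of classes and the range of the parameters. A learner whose final classifier must itself be a linear head needs order $d^2$ bits per class, however large $n$ is. Hence no affine correction computed from subquadratic storage matches joint training on all such classes. Both lower bounds persist, with a smaller $\varepsilon$, for covariances arbitrarily close to the identity. The upper bound stores about $\sqrt d$ rows of a triangular factor of each inverse covariance, together with a hash of synthetic samples. The rows separate dissimilar classes, and similar classes can decode each other's hashes.

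## 1 Introduction

In class-incremental learning (CIL) on a frozen backbone, classes arrive in tasks and the data of each task are then discarded. The reference point is a linear head trained on all classes together. We ask how much a learner must remember to reach it.

Khademi Nori and Wang [2026] give an answer for Gaussian features with a shared covariance. In the population limit, separately trained softmax heads differ from the joint head by one affine function per task, the gauge. Storing $d+1$ numbers per task removes the difference. They name unequal covariances as a way in which their assumption fails. This leaves open whether a comparably small correction exists in that case.

It does not, and the true cost lies strictly between the size of a mean and the size of a covariance. With enough data, $\tilde\Theta(d^{3/2})$ bits per class are necessary and sufficient. For sample sizes between roughly $d$ and $d^{3/2}$, the cost is $\tilde\Theta(d^3/n)$ (Theorem 3.1). These statements concern worst-case Gaussian classes, fixed excess error and unrestricted computation.

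The saving over $d^2$ requires a nonlinear predictor, even though the benchmark is linear. Every learner that ends with a linear head needs $\Omega(d^2)$ bits per class (Theorem 4.2). This covers offsets, rescalings and retraining on replayed features alike.

Our learner rests on a dichotomy. If two covariances are far apart, a small part of each suffices to tell the classes apart. If they are close, the later class supplies most of the information needed to reconstruct the earlier one. The earlier class cannot know which case will occur, so it prepares for both. The two costs balance at $d^{3/2}$, and Theorem 4.1 shows that no other use of memory does better.

**Relation to covariance-based class-incremental classifiers.** SLDA [Hayes and Kanan, 2020] keeps one pooled covariance. FeCAM [Goswami et al., 2023] keeps one per class, as does SLCA [Zhang et al., 2023], which uses them to retrain a linear head. Recent methods reduce the storage with low-rank or spiked models [Rao et al., 2026; Chen, 2026]. That the best linear rule depends on both covariances goes back to Anderson and Bahadur [1962]. We know of no earlier subquadratic guarantee for unrestricted covariances, and no earlier superlinear lower bound for Gaussian classes.

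**Relation to memory bounds and source coding.** Chen et al. [2022] prove memory lower bounds for continual PAC learning, and Dagan et al. [2019] prove a quadratic bound for finding a linear separator in a stream. Their hard distributions are not Gaussian classes. Dagan and Shamir [2018] give memory–sample trade-offs for detecting correlations in an i.i.d. stream. A recent preprint [arXiv:2612.50215] counts the bits needed to preserve past learning under squared loss, where an exponent $3/2$ also occurs.

Our hash is a Wyner–Ziv code [Wyner and Ziv, 1976]. It combines Poisson sampling [Li and El Gamal, 2018; Li and Anantharam, 2021] with the hashing idea of Braverman and Rao [2014]. The clustering uses the greedy spanner [Althöfer et al., 1993] and the exponential shifts of Miller et al. [2013]. The hard instance is a noisy relative of augmented indexing [Miltersen et al., 1998].

**Paper roadmap.** Section 2 defines the model and Section 3 states the memory law. Section 4 gives the hard instances and Section 5 the learner. The proofs are in Sections A to D.

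## 2 Setup

There are $N\ge2$ equally likely classes, numbered in order of arrival and grouped into consecutive tasks. Class $r$ has feature law $P_r$ and supplies $n$ independent samples.

**Assumption 2.1 (Gaussian classes, unequal covariances).** For a known $B\ge1$, every class satisfies $P_r=\mathcal N(\mu_r,\Sigma_r)$ with $2^{-B}I\preceq\Sigma_r\preceq2^BI$ and $|\mu_r|\le2^B$.

**Practical scope.** No relation among the covariances is assumed. The parameter $B$ acts as a word length, so condition numbers enter our bounds only through their logarithm.

The error of a classifier $h$ is $\mathrm{err}(h)=\frac1N\sum_rP_r(h(x)\ne r)$. A *linear head* predicts $\arg\max_r(w_r^\top x+b_r)$, with ties going to the smaller index. Let $\mathrm{OPT}$ be the infimum of the error over linear heads. It is at most the error of the jointly trained softmax head at any weight decay.

**Definition 2.2 (Learner with $m$ bits per class).** The learner has a state of $Nm$ bits and read access to a random string $\omega$ that is independent of the data. At each task it computes a new state from the old state, the task's samples and $\omega$. Its classifier $\hat h$ is determined by the final state and $\omega$. Time and workspace within a task are unrestricted. The learner is *linear-headed* if $\hat h$ is always a linear head.

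**Definition 2.3 (Memory complexity).** Let $m^\star$ be the least $m$ for which some learner has $\mathbb E\,\mathrm{err}(\hat h)\le\mathrm{OPT}+\varepsilon$ for every instance satisfying Assumption 2.1 and every grouping into tasks. Define $m^\star_{\rm lin}$ likewise for linear-headed learners.

Throughout, $L:=B+\log(Nd/\varepsilon)$. We compare covariances by
$$\rho(\Sigma,\Sigma')^2:=\sum_i\varphi(\lambda_i),\qquad\varphi(\lambda):=\log\frac{1+\lambda}{2\sqrt\lambda},\tag{1}$$
where the $\lambda_i$ are the eigenvalues of $\Sigma^{-1}\Sigma'$. For nearby matrices, $\rho$ is comparable to the Frobenius distance after whitening.

**The geometric view.** Suppose two classes are at distance $\rho=t$. Then a fraction $1/t^2$ of their parameters separates them, at a cost of $d^2/t^2$. Alternatively, a linear head can be fitted from about $d$ samples per class, and each sample costs about $t^2$ bits to a decoder who knows the other class. The smaller of $d^2/t^2$ and $dt^2$ peaks at $t^2=\sqrt d$. The rest of the paper makes this heuristic rigorous.

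## 3 The Memory Law

**Theorem 3.1 (Memory needed to match the joint head).** *There are absolute constants $c,C>0$ with the following property. Assume (H1) Assumption 2.1 and (H2) $\varepsilon<0.1$ and $n\ge CdL^3/\varepsilon^2$. Then*
$$m^\star\le CL^{10}\varepsilon^{-5}\Big(d^{3/2}+\frac{d^3}n\Big),\qquad m^\star_{\rm lin}\le CLd^2 .$$
*If also (H3) $d\ge C$, $N\le e^{cd}$ is even, and $B\ge C\log N$, then*
$$m^\star\ge c\Big(d^{3/2}+\frac{d^3}n\Big),\qquad m^\star_{\rm lin}\ge cd^2 .$$

In words: a full covariance per class is essentially optimal when $n$ is close to $d$. More data reduce the memory in inverse proportion until $n\approx d^{3/2}$, and give no further polynomial saving. A linear-headed learner cannot make this trade.

*Remark 3.2 (Comparison with a shared covariance).* If all $\Sigma_r$ are equal, then $CLd$ bits per class suffice under (H1)–(H2), even with a linear head (Section D.2).

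## 4 Negative Results

The hard instances consist of $N/2$ independent pairs $(P,Q)$. The first task contains every $P$ and the second every $Q$.

Put $p=\lfloor(d-1)/2\rfloor$ and write $x=(a,b,z)\in\mathbb R^p\times\mathbb R^p\times\mathbb R$. If $d$ is even, append an independent standard normal coordinate. In both classes of pair $u$, the coordinate $z\sim\mathcal N(Du,1)$ is independent of the rest, where $D$ is a large constant.

For each pair, draw independent $p\times p$ standard Gaussian matrices $G,G'$ and a uniform index $i\in[p]$. Let
$$Y=\sqrt{1-\alpha}\,G+\sqrt\alpha\,G',\qquad\sigma=\eta/\sqrt p,$$
where $\eta>0$ is a constant. We write $G_i$ for column $i$, and $G_{-i}$ for the matrix with that column set to zero. With independent noise $\xi\sim\mathcal N(0,I_p)$, the two classes are
$$P:\ a\sim\mathcal N(0,I),\ \ b=\sigma Ga+\xi;\qquad\quad Q:\ a\sim\mathcal N(2e_i,I),\ \ b=\sigma\tilde Ga+\nu\xi.\tag{2}$$

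| Construction | $\tilde G$ | $\nu^2$ | $\alpha$ | Bound |
|---|---|---|---|---|
| I | $\sqrt{1-\alpha}\,Y_{-i}$ | $1+\eta^2\alpha$ | $p^{-1/2}$ | $d^{3/2}$ |
| II | $G_{-i}$ | $1$ | $\min\{\frac12,\frac p{36\eta^2(n+1)}\}$ | $d^3/n$ |
| III | $0$ | $1$ | not used | $d^2$, linear heads |

The mean shift alone gives error $\Phi(-1)\approx0.159$. A joint head does better by using column $G_i$. The learner, however, finds out $i$ only after the data of $P$ are gone.

**Theorem 4.1 (Arbitrary classifiers).** *For every $\kappa>1$ there are $\varepsilon,c,C>0$ such that the following holds whenever $d\ge C$, $n\ge d$, and $N\le e^{cd}$ is even. For every learner with $m\le c(d^{3/2}+d^3/n)$, there is a two-task Gaussian instance with covariance spectra in $[1/\kappa,\kappa]$ and $|\mu_r|\le CN$ on which*
$$\mathbb E\,\mathrm{err}(\hat h)\ge\mathrm{OPT}+\varepsilon.$$
*When $\kappa$ is a sufficiently large absolute constant, one can have $\mathrm{OPT}\le0.05$ and $\mathbb E\,\mathrm{err}(\hat h)\ge0.15$.*

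Mechanism: the state can be used in two ways in Construction I. It can help recover $G_i$ from the noisy columns $Y_{-i}$, which is worth about $m/(\alpha p^2)$ nats on a test point. It can also help detect the discrepancy between $G_{-i}$ and $\tilde G$, which is worth about $\alpha m/p$. At $\alpha=p^{-1/2}$ both equal $m/p^{3/2}$.

**Theorem 4.2 (Linear heads).** *For linear-headed learners, Theorem 4.1 holds with the memory condition relaxed to $m\le cd^2$, for every $n$.*

**Corollary 4.3 (No compact affine correction).** *In the range of Theorem 4.1, suppose a method stores at most $cd^2$ bits per class, trained heads included, and its corrected logits are affine in $x$. Then it has excess error at least $\varepsilon$ on some Gaussian instance with spectra in $[1/\kappa,\kappa]$.*

This holds because such a method is a linear-headed learner.

## 5 A Routing Fix

Call a covariance *admissible* if its spectrum lies in $[2^{-B-1},2^{B+1}]$.

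**Definition 5.1 (Row score).** For $P=\mathcal N(\mu,\Sigma)$, write $\Sigma^{-1}=A^\top A$ with $A$ lower triangular and of positive diagonal. For $J\subseteq[d]$, set
$$S_P(x):=\sum_{j\in J}\Big(\log A_{jj}-\tfrac12\big(A(x-\mu)\big)_j^2\Big).$$

The score needs only $\mu$ and the rows of $A$ indexed by $J$.

**Lemma 5.2 (Distant covariances are separated by few rows).** *Let $P,P'$ be Gaussians with admissible covariances $\Sigma,\Sigma'$. Let $J$ contain each index independently with probability $q$, and let $x\sim P$. Then*
$$\mathbb E\,e^{S_{P'}-S_P}=1,\qquad\mathbb E(S_P-S_{P'})=q\,\mathrm{KL}(P\|P'),\qquad\mathbb E\,e^{(S_{P'}-S_P)/2}\le e^{-cq\rho(\Sigma,\Sigma')^2/B^2}.$$

**Lemma 5.3 (Nearby covariances decode each other).** *Fix $k\ge dL$ and $1\le t\le\bar t$. There are an encoder and a decoder with shared randomness that behave as follows. From an admissible $\Sigma$, the encoder produces a list $X$ of $k$ independent $\mathcal N(0,\Sigma)$ vectors and a mark of $Ck\bar t^2$ bits. The decoder sees the mark and an admissible $\Sigma'$. For each fixed pair, with $\rho=\rho(\Sigma,\Sigma')$, with probability at least $1-6e^{-k}$:*

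*(i) the decoder raises a flag if $\rho\le t$, and does not if $\rho\ge C_1t$, where $C_1$ is an absolute constant;*

*(ii) the decoder outputs $X$ exactly if $\rho\le\bar t$.*

With many classes, closeness is not transitive, and an old class can be decoded only while a nearby class is present. We therefore maintain clusters that change only near the arriving class. Set
$$q=d^{-1/2},\qquad k=\lceil CdL^3/\varepsilon^2\rceil,\qquad t^2=\frac{CL^3}\varepsilon\Big(\sqrt d+\frac{d^2}n\Big),$$
$$g=2\lceil\log_2N\rceil,\qquad\Delta=\frac g\varepsilon\log\frac N\varepsilon,\qquad\bar t=3C_1\Delta t .\tag{3}$$

**Definition 5.4 (Routed heads).** The string $\omega$ supplies one set $J$, the randomness of Lemma 5.3 for each class, and independent exponential shifts $\zeta_r$ of mean $g/\varepsilon$. Classes are processed one at a time. On class $s$:

1. *Summarize.* Fit $\hat P_s=\mathcal N(\hat\mu_s,\hat\Sigma_s)$, with $\hat\mu_s$ and the factor $A_s$ rounded to $O(L)$ bits per entry. Store $\hat\mu_s$, the rows $J$ of $A_s$, and the mark of $\hat\Sigma_s$. Let $X_s$ be the associated list.
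2. *Link.* Run the decoder with $\hat\Sigma_s$ on every earlier mark. For each flagged class $r$ in turn, add the edge $\{r,s\}$ to a stored graph if the current graph distance $\mathrm{dist}(r,s)$ exceeds $g$.
3. *Cluster.* Assign each class $r$ seen so far to the center $v$ that maximizes $\zeta_v-\mathrm{dist}(v,r)$.
4. *Refit.* For each cluster whose membership changed, decode the lists $X_r$ of its members. Let $\tilde P_r$ be the Gaussian with mean $\hat\mu_r$ whose covariance is the empirical second moment of $X_r$. Store the linear head on this cluster with least error under the $\tilde P_r$, chosen from the finite family of Lemma A.2.

To classify $x$, find the class $r$ maximizing $S_{\hat P_r}(x)$ and apply the head of its cluster. If a step fails or the memory budget is exceeded, the learner predicts a fixed class.

**Theorem 5.5 (Guarantee for routed heads).** *Under (H1)–(H2), routed heads use at most $CL^{10}\varepsilon^{-5}(d^{3/2}+d^3/n)$ bits per class and satisfy $\mathbb E\,\mathrm{err}(\hat h)\le\mathrm{OPT}+C\varepsilon$.*

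## Lay summary

A model that learns categories in batches must keep notes on the earlier ones. If all categories vary in the same way, short notes are enough. If each varies in its own way, a common practice is to record its whole pattern of variation. In a standard mathematical model, we find how long the notes must be, and with enough data the answer lies strictly between these two lengths.

## Discussion

With a shared covariance, all logits can cheaply be placed in one gauge. With unequal covariances, Theorem 4.2 shows that one accurate system of affine logits can cost as much as all the covariances. Routed heads avoid this cost because they never compare affine logits from different clusters.

## Limitations

**Scope.** The results are worst-case and assume exactly Gaussian, equally likely classes. The benchmark is the linear head of least error. The upper bound therefore also applies against the joint cross-entropy head, while the lower bounds are stated only against $\mathrm{OPT}$. We do not claim to match the quadratic Bayes rule.

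**Boundary.** The decoder and the head search are exhaustive. The powers of $L$ and $1/\varepsilon$ are not optimized, and they cancel the saving at current feature dimensions. We report no experiments.

## A Notation and standing conventions

Logarithms are natural, $\Phi$ is the normal distribution function, and $\gamma_0$ is the standard Gaussian law. The constants $c,C$ may change from line to line. In Section B they may depend on $\eta$.

We call $\mathcal N(\mu',\Sigma')$ *$\gamma$-close* to $\mathcal N(\mu,\Sigma)$ if $|\Sigma^{-1/2}(\mu'-\mu)|\le\gamma$ and $\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|_{\rm op}\le\gamma$.

**Standard facts.**

**(F1)** $\rho$ is a metric [Sra, 2016]. By the Bhattacharyya formula, Gaussian densities with covariances $\Sigma,\Sigma'$ and any means satisfy $\int\sqrt{ff'}\le e^{-\rho(\Sigma,\Sigma')^2/2}$.

**(F2)** For $Z\sim\gamma_0$ and unit vectors $u_1,\dots,u_N$, raising every $y_j$ by $\delta$ increases $\Pr(u_j^\top Z\le y_j\ \forall j)$ by at most $\delta(\sqrt{2\log N}+2)$. This is Nazarov's inequality [Chernozhukov et al., 2017].

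**(F3)** Let $X\sim\pi$ and $K=\mathrm{KL}(\pi\|\gamma_0)$.

- (a) $K\le\frac12\mathbb E|\nabla\log\frac{d\pi}{d\gamma_0}(X)|^2$.
- (b) For independent $X'\sim\gamma_0$ and $r\in[0,1]$, the law of $\sqrt rX+\sqrt{1-r}X'$ has divergence at most $rK$ from $\gamma_0$.
- (c) $|\mathbb EX|^2\le2K$, and $\mathbb E(e^\top X)^2\le4K+2$ for every unit vector $e$.

Parts (a) and (b) are the Gaussian log-Sobolev inequality and the entropy decay it implies [Bakry et al., 2014]. Part (c) follows from the Donsker–Varadhan formula.

**(F4)** If $X_1,\dots,X_j$ are independent given $V$, then $\sum_lI(W;X_l\mid V)\le I(W;X_1,\dots,X_j\mid V)$.

**(F5)** An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+u$ with probability at least $1-e^{-u^2/2}$. A Gaussian fitted to $n\ge d+\log(1/\delta)$ samples, with known or estimated mean, is $C\sqrt{(d+\log(1/\delta))/n}$-close to the truth with probability at least $1-\delta$ [Vershynin, 2012].

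**Lemma A.1 (Close Gaussians give close errors).** *Let $P'$ be $\gamma$-close to $P$ with $\gamma\le\frac12$. Then $|P(\Omega)-P'(\Omega)|\le C\gamma\log(N/\gamma)$ for every decision region $\Omega$ of a linear head on at most $N$ classes.*

*Proof.* After whitening, couple the two laws as $Z$ and $Z+EZ+v$ with $\|E\|_{\rm op}\le\gamma$ and $|v|\le\gamma$. Up to a null set, $\Omega$ is empty or an intersection of at most $N$ halfspaces. With probability at least $1-\gamma$, the vector $EZ+v$ has component at most $\gamma(1+\sqrt{2\log(2N/\gamma)})$ along each unit normal. Apply (F2). □

**Lemma A.2 (A finite family of heads).** *For each $j\le N$ there is a family of at most $2^{CjdL}$ linear heads on $j$ classes with the following property. Every linear head on $j$ classes has a representative in the family whose decision regions have the same probabilities up to $\varepsilon$, under every Gaussian allowed by Assumption 2.1.*

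*Proof.* Write $v_r=(w_r,b_r)$ and let $\delta=2^{-\lceil C'L\rceil}$. Consider the linear forms $(v_r-v_s)_a-\theta(v_r-v_s)_b$ over all classes $r,s$, coordinates $a,b$ and $\theta\in\delta\mathbb Z\cap[-1,1]$. There are $M=2^{O(L)}$ forms in $j(d+1)$ variables, so they have at most $(2M+1)^{j(d+1)}$ sign patterns. Keep one head per pattern.

Take two heads with the same pattern, and a pair $r,s$. Either both differences $v_r-v_s$ vanish, or they agree within $\delta$ in every coordinate after normalization to sup-norm one. In the second case let $(w,b)$ be one of the normalized differences. The two comparisons of $r$ with $s$ can then disagree only if $|w^\top x+b|\le\delta(1+|x|_1)$.

By Markov's inequality, some $R=2^{O(L)}$ satisfies $\Pr(1+|x|_1>R)\le\varepsilon/2N$. If $\|w\|_\infty<1/2R$, then $|b|=1$ and there is no disagreement outside this event. Otherwise $w^\top x$ has standard deviation at least $2^{-B/2}/2R$, so $\Pr(|w^\top x+b|\le\delta R)\le\varepsilon/2N$ for large $C'$. Sum over $s$. □

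## B Proofs of the negative results

### B.1 The joint head

Call the instance *good* if every pair satisfies
$$\|G\|_{\rm op},\|\tilde G\|_{\rm op}\le3\sqrt p,\qquad|G_i|^2\ge p/4,\qquad|(G_{-i}-\tilde G)^\top G_i|^2\le1.01\,|G_i|^4 .$$
Given $i$, the matrix $G_{-i}-\tilde G$ is independent of $G_i$ and has independent centered Gaussian entries of variance at most one. By (F5) and chi-square concentration, the instance is good with probability $1-o(1)$ as $d\to\infty$, provided $N\le e^{cd}$.

On a good instance with $d$ large, all covariance spectra lie in $[(1+4\eta)^{-2},(1+4\eta)^2]$. Choose $\eta$ so that this interval lies within $[1/\kappa,\kappa]$.

For one pair, put $v=G_i/(\sigma|G_i|^2)$, so that $|v|\le2/\eta$. Consider the linear statistic $y=v^\top(\sigma Ga-b)$.

- Under $P$, we have $y=-v^\top\xi$, which has variance at most $4/\eta^2$ and is independent of $a_i$.
- Under $Q$, we have $y=a_i+\sigma v^\top(G_{-i}-\tilde G)a-\nu v^\top\xi$. The last two terms are centered and independent of $a_i$, with total variance at most $1.01+8/\eta^2$.

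The statistic $(1-\theta)a_i+\theta y$ thus has means $0$ and $2$ in the two classes. Its two standard deviations sum to at most $2-\theta+C\theta^2$. For a small constant $\theta>0$, the threshold that equalizes the two errors gives error at most $\Phi(-1)-c$.

For $\eta=100$, thresholding $y$ itself at $0.08$ gives error at most $\frac12[\Phi(-4)+\Phi(-1.92/\sqrt{2.02})]<0.045$.

Now add $\Lambda(Duz-D^2u^2/2)$ to both logits of pair $u$, and let $\Lambda\to\infty$. The resulting linear heads select the correct pair except with probability $2\Phi(-D/2)$. For large $D$ we obtain $\mathrm{OPT}\le\Phi(-1)-c$ on good instances, and $\mathrm{OPT}\le0.05$ when $\eta=100$.

It remains to prove the following claim: for any $\delta>0$, the learner's error averaged over the random instance is at least $\Phi(-1)-\delta$, once the memory constant is small and $d$ is large. Discarding the instances that are not good changes this average by $o(1)$, so both theorems follow.

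We fix $\omega$ and let $M$ be the state after the first task. Then $H(M)\le Nm$. The state $M$ and the matrices $G$ are jointly independent of all the matrices $G'$ and indices $i$.

### B.2 What noisy columns reveal about a missing column

**Lemma B.1.** *If $W$ and $Y$ are conditionally independent given $G$, then*
$$\sum_{j=1}^pI(W;Y_j\mid Y_{-j})\le\frac1\alpha\,I(W;G\mid Y).$$

*Proof.* Let $f_w$ be the density of $Y$ given $W=w$, relative to $\gamma_0$. Apply (F3a) to column $j$ with the other columns fixed, and sum over $j$. This bounds the left side by $\frac12\mathbb E|\nabla\log f_W(Y)|^2$. Differentiating the Gaussian convolution gives
$$\nabla\log f_w(y)=\frac{\sqrt{1-\alpha}}\alpha\big(\mathbb E[G\mid y,w]-\mathbb E[G\mid y]\big).$$
Given $Y=y$ alone, $G$ is Gaussian with covariance $\alpha I$. By (F3c), the difference of conditional means has mean square at most $2\alpha I(W;G\mid Y)$. □

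The second half of this proof is the reverse log-Sobolev inequality [Bakry et al., 2014].

### B.3 Proof of Theorem 4.1

Use Construction I if $n\ge d^{3/2}$, and Construction II otherwise.

**Reduction to one pair.** Let $I_u$ be the mutual information between $M$ and the matrix $G$ of pair $u$, given the matrices $Y$ of all pairs. By (F4), $\sum_uI_u\le H(M)$, so the average of $I_u$ is at most $2m$.

Fix $u$. Let $W$ consist of $M$ and the variables $(Y,i)$ of all other pairs. Then Lemma B.1 applies to pair $u$, and $I(W;G\mid Y)=I_u$.

Let $Q_0$ be $Q$ with the shift $2e_i$ removed. Column $i$ of $\tilde G$ is zero, so $Q_0$ and $Q$ differ only in the independent coordinate $a_i$. Every test between them therefore has average error at least $\Phi(-1)$.

Let $\tau_u$ be the total variation distance between the laws of
$$(M,\ \text{second-task samples},\ x)$$
for $x\sim P$ and for $x\sim Q_0$. The learner's expected error on pair $u$ is at least $\Phi(-1)-\tau_u$. We show that the average of $\tau_u$ is small.

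For $x\sim P$, split $\xi=\xi'+\xi''$ into independent $\mathcal N(0,I/2)$ parts. Then $b=b'+b''$, where
$$b'=\sigma a_iG_i+\xi',\qquad b''=\sigma G_{-i}a+\xi''.$$
Put $V=(i,a,Y_{-i})$. The event $\mathcal E=\{2\sigma^2a_i^2\le1\}$ fails with probability at most $2\eta^2/p$.

**The missing column.** Fix $i$ and $a$ in $\mathcal E$. Up to scale and sign, $b'$ is $\sqrt rG_i$ plus independent noise of variance $1-r$, with $r\le\min\{\frac12,2\sigma^2a_i^2\}$. Jointly with $(W,Y_{-i})$, it therefore has the law of $Y_i$ passed through the channel of (F3b) with parameter $r/(1-\alpha)\le2r$. Hence
$$I(W;b'\mid Y_{-i})\le4\sigma^2a_i^2\,I(W;Y_i\mid Y_{-i}).$$
Given $V$ alone, $b'\sim\mathcal N(0,(\frac12+\sigma^2a_i^2)I)$. This law has divergence at most $p\sigma^4a_i^4$ from that of $\xi'$. Averaging over $a$ and $i$ and using Lemma B.1, we get
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\mathrm{KL}\big(\mathrm{law}(b'\mid W,V)\,\big\|\,\mathrm{law}(\xi')\big)\Big]\le\frac{4\eta^2I_u}{\alpha p^2}+\frac{3\eta^4}p.\tag{4}$$

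**Construction I.** The matrix $Z=(G-\sqrt{1-\alpha}\,Y)/\sqrt\alpha$ is standard Gaussian and independent of $Y$. We can write
$$b=\sigma\tilde Ga+b'+e\ \text{ under }P,\qquad b=\sigma\tilde Ga+\xi'+e_0\ \text{ under }Q_0.$$
Here $e=\sigma\sqrt\alpha\,Z_{-i}a+\xi''$, and $e_0\sim\mathcal N(0,(\frac12+\eta^2\alpha)I)$ is independent of everything else. The second-task samples can be generated from $(W,V)$. It therefore suffices to compare $(b',e)$ with $(\xi',e_0)$ given $(W,V)$.

By the chain rule, the divergence is (4) plus a term for $e$ given $(W,V,b')$. By convexity, that term can only increase if we also condition on $G_i$ and $Y$, after which $b'$ is irrelevant. It is thus at most
$$I(W;e\mid G_i,Y,i,a)+\mathbb E\,\mathrm{KL}\big(\mathcal N(0,(\tfrac12+\sigma^2\alpha|a_{-i}|^2)I)\,\big\|\,\mathrm{law}(e_0)\big),\tag{5}$$
where $a_{-i}$ is $a$ with coordinate $i$ set to zero. For large $d$ the second term is at most $4\eta^4\alpha^2$, because $\mathbb E(|a_{-i}|^2/p-1)^2\le2/p$.

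For the first term, fix $i$ and let $v=a_{-i}/|a_{-i}|$. By (F3b), the information for a given $a$ is at most
$$2\sigma^2\alpha|a_{-i}|^2\,I(W;Zv\mid G_i,Y).$$
For any orthonormal basis $v_1,\dots,v_{p-1}$ of $e_i^\perp$, (F4) and the chain rule give
$$\sum_jI(W;Zv_j\mid G_i,Y)\le I(W;Z_{-i}\mid G_i,Y)\le I_u.$$
The direction $v$ is uniform in $e_i^\perp$ and independent of $|a_{-i}|$. So the first term of (5) is at most $2\eta^2\alpha I_u/p$.

With $\alpha=p^{-1/2}$, Pinsker's inequality now yields
$$\tau_u\le C\sqrt{I_u/p^{3/2}}+o(1).\tag{6}$$

**Construction II.** Here we show that $Y_{-i}$ is at least as informative as the samples. Let $\mathbf A$ be the $p\times(n+1)$ matrix whose columns are the $a$-parts of the $n$ samples of $Q$ and of the test point, with row $i$ set to zero.

The $b$-parts of the samples, together with $b''$, equal $\sigma G_{-i}\mathbf A$ plus independent noise entries of variance $1$ or $\frac12$. On the other hand,
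$$\frac\sigma{\sqrt{1-\alpha}}Y_{-i}\mathbf A=\sigma G_{-i}\mathbf A+\sigma\sqrt{\frac\alpha{1-\alpha}}\,G'_{-i}\mathbf A.$$
The rows of the last term are independent Gaussian vectors with covariance at most $2\sigma^2\alpha\mathbf A^\top\mathbf A$. By (F5), $\|\mathbf A\|_{\rm op}^2\le9(n+1)$ except with probability $e^{-n/2}$. In that case our choice of $\alpha$ makes this covariance at most $I/2$. Adding independent Gaussian noise then reproduces the exact law of the observations, jointly with $G$ and $M$.

Generate the samples of the other pairs from their matrices $Y$ in the same way. Up to total variation $Ne^{-n/2}=o(1)$, everything the learner sees is now a randomized function of $(W,V,b')$. Replacing $b'$ by $\xi'$ in the same function gives the case $x\sim Q_0$. Since $1/\alpha\le Cn/p$, inequality (4) gives
$$\tau_u\le C\sqrt{nI_u/p^3}+o(1).\tag{7}$$

Average (6) or (7) over $u$, using Jensen's inequality and the bound $2m$ on the average of $I_u$. This proves the claim of Section B.1. □

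### B.4 Proof of Theorem 4.2

Use Construction III. The indices and the second-task samples are jointly independent of $M$ and the matrices $G$. Condition on them, so that the final head is a function of $M$. By (F4), applied to all $Np/2$ columns, the average of $I(M;G_i)$ over pairs and indices is at most $2m/p$.

For one pair, consider the difference of its two logits. Let $w_i$ be its coefficient on $a_i$, and $w_b$ its coefficient vector on $b$. Put $\beta=\sigma G_i^\top w_b/|w_b|$, with $\beta=0$ if $w_b=0$. Apply (F3c) to the law of $G_i$ given $M$. On average over pairs and indices,
$$\mathbb E\beta^2\le\eta^2(8m/p^2+2/p).$$

If the logit difference is constant, one of the two classes is never predicted and the pair has error at least $\frac12$. Otherwise the difference is a nondegenerate Gaussian in each class, and the two means differ by $2|w_i|$. Its variance under $Q$ is at least $w_i^2$. By Cauchy–Schwarz, its variance under $P$ is at least
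$$(w_i+\beta|w_b|)^2+|w_b|^2\ge w_i^2/(1+\beta^2).$$

Let $t_P,t_Q$ be the standardized signed margins of the two classes. The pair has error at least $\frac12[\Phi(-t_P)+\Phi(-t_Q)]$. If either margin is negative, this is at least $\frac14>\Phi(-1)$. Otherwise $t_P+t_Q\le2\sqrt{1+\beta^2}$, and convexity bounds the error below by
$$\Phi\big(-\sqrt{1+\beta^2}\big)\ge\Phi(-1)-\beta^2.$$
Taking expectations proves the claim of Section B.1 for $m\le cd^2$. □

## C Proofs of the routing and decoding lemmas

### C.1 Proof of Lemma 5.2

**A hybrid density.** Put $z=A(x-\mu)\sim\gamma_0$. Then $A'(x-\mu')=\Gamma z+v$ for some vector $v$, where $\Gamma=A'A^{-1}$ is lower triangular with positive diagonal. Its squared singular values are the eigenvalues of $\Sigma'^{-1}\Sigma$, so its singular values lie in $[2^{-B-1},2^{B+1}]$.

Let $\Pi_J$ be the coordinate projection onto $J$, and set
$$E=\Gamma-I,\qquad F=\Pi_JE,\qquad\Gamma_J=I+F.$$
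Multiplying the density of $z$ by $e^{S_{P'}-S_P}$ gives
$$(2\pi)^{-d/2}\det(\Gamma_J)\,e^{-|\Gamma_Jz+\Pi_Jv|^2/2},$$
which is a Gaussian density. This proves the first identity. The second holds because $S_P-S_{P'}$ retains each summand of $\log(dP/dP')$ with probability $q$.

By (F1), for fixed $J$,
$$\mathbb E_x\,e^{(S_{P'}-S_P)/2}\le e^{-f(J)/2},\qquad f(J):=\log\det\frac{I+\Gamma_J^\top\Gamma_J}2-\log\det\Gamma_J.$$
Below, $s_j(\cdot)$ denotes singular values in decreasing order, and $\psi(F):=\sum_j\min\{1,s_j(F)^2\}$.

**Step 1: $f(J)\ge c\,\psi(F)$.** With $H=I+F/2$, we have
$$\tfrac12(I+\Gamma_J^\top\Gamma_J)=H^\top H+\tfrac14F^\top F.$$
Triangularity and the AM–GM inequality give $(\det H)^2\ge\det\Gamma_J$. Therefore
$$f(J)\ge\sum_j\log\big(1+\tfrac14s_j(FH^{-1})^2\big).$$
Suppose $s_j(F)>0$. On the span of the top $j$ right singular vectors of $F$, we have $|Hy|\le(1/s_j(F)+\frac12)|Fy|$. Hence $s_j(FH^{-1})\ge s_j(F)/(1+s_j(F)/2)$, and the step follows.

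**Step 2: sampling the rows.** View $I+EE^\top$ as the covariance of a Gaussian vector. Let $\ell_j$ be the logarithm of the variance of coordinate $j$ given all earlier coordinates. Then $0\le\ell_j\le CB$, and
$$\sum_j\ell_j=\log\det(I+EE^\top)\ge c\,\psi(E).$$
Conditioning on fewer coordinates cannot decrease a variance. Applying this to the principal minor indexed by $J$, and then Step 1, gives
$$\sum_{j\in J}\ell_j\le\log\det(I+FF^\top)\le CB\,\psi(F)\le CB\,f(J).$$
Choose $C'$ so that $f(J)/2\ge\sum_{j\in J}\ell_j/(C'B)$ and every $\ell_j/(C'B)$ is at most one. Then
$$\mathbb E_J\,e^{-f(J)/2}\le\prod_j\Big(1-q\big(1-e^{-\ell_j/(C'B)}\big)\Big)\le e^{-cq\psi(E)/B}.$$

**Step 3: $\rho^2\le CB\,\psi(E)$.** By (1) and the range of the singular values,
$$\rho^2\le CB\sum_j\min\{1,(s_j(\Gamma)-1)^2\}.$$
Suppose $j$ singular values of $\Gamma$ are at least $1+u$. Then $|Ey|\ge u|y|$ on a $j$-dimensional subspace, so $s_j(E)\ge u$. The same holds if $j$ singular values are at most $1-u$. Thus
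$$\#\{j:|s_j(\Gamma)-1|\ge u\}\le2\,\#\{j:s_j(E)\ge u\}.$$
Integrating against $2u\,du$ over $[0,1]$ completes the step. Steps 2 and 3 together give the third claim. □

### C.2 Proof of Lemma 5.3

Write $f_\Sigma$ for the density of $\mathcal N(0,\Sigma)^{\otimes k}$.

**A reference density.** Fix $\Sigma'$ and $\tau\ge1$, and work in coordinates where $\Sigma'=I$. Let $h=\min\{d,\lfloor\tau^2/\varphi(2)\rfloor\}$. Consider the matrices $I+VV^\top$, where $V$ is $d\times h$ and its entries are multiples of $2^{-B-3}d^{-2}$ of size at most $2^{B+1}$. Keep those within $\rho$-distance $2\tau$ of $I$.

There are at most $e^{CdL\tau^2}\le e^{Ck\tau^2}$ such matrices $\Sigma''$. Let $R_\tau$ be the uniform mixture of their densities $f_{\Sigma''}$. It depends only on $\Sigma'$ and $\tau$. We claim that
$$\rho(\Sigma,\Sigma')\le\tau\quad\Longrightarrow\quad\Pr_{X\sim f_\Sigma}\Big(\log\frac{f_\Sigma(X)}{R_\tau(X)}>Ck\tau^2\Big)\le e^{-k}.\tag{8}$$

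At most $h$ eigenvalues of $\Sigma$ exceed $2$. Let $\Sigma_+=I+VV^\top$ agree with $\Sigma$ on those eigenvectors and equal the identity on their complement. Then $\Sigma\preceq2\Sigma_+$, and both $\rho(I,\Sigma_+)$ and $\rho(\Sigma,\Sigma_+)$ are at most $\tau$.

Rounding $V$ toward zero gives $\Sigma''\succeq I$ with $\|\Sigma''-\Sigma_+\|_F\le\frac12$, and so $\rho(\Sigma_+,\Sigma'')\le\frac12$. Thus $\Sigma''$ belongs to the mixture, $\Sigma\preceq3\Sigma''$, and $\rho(\Sigma,\Sigma'')\le2\tau$.

Let $\lambda_j\le3$ be the eigenvalues of $\Sigma''^{-1}\Sigma$. With independent standard normals $z_{lj}$,
$$\log\frac{f_\Sigma(X)}{f_{\Sigma''}(X)}=\frac k2\sum_j(\lambda_j-1-\log\lambda_j)+\frac12\sum_{l\le k}\sum_j(\lambda_j-1)(z_{lj}^2-1).$$
On $(0,3]$, both $\lambda-1-\log\lambda$ and $(\lambda-1)^2$ are at most $C\varphi(\lambda)$. So the first sum is at most $Ck\tau^2$. By Bernstein's inequality the second is too, except with probability $e^{-k}$. The mixture weight contributes a further $Ck\tau^2$, which proves (8).

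**The code.** The shared randomness is a unit-intensity Poisson process of points $(X,U)$ in $(\mathbb R^d)^k\times(0,\infty)$. Each point carries an independent uniform mark of $\ell$ bits.

The encoder selects the point minimizing $U/f_\Sigma(X)$ and stores its mark. By the mapping theorem for Poisson processes, the selected point satisfies $X\sim f_\Sigma$ and $U/f_\Sigma(X)\sim\mathrm{Exp}(1)$.

For $\tau\in\{t,\bar t\}$, the decoder forms the *$\tau$-list* of points with $U\le e^{C_0k\tau^2}R_\tau(X)$. It raises the flag if the $t$-list contains the stored mark. It outputs a point of the $\bar t$-list that carries the stored mark.

**False matches.** Each list has expected size at most $e^{C_0k\bar t^2}$. Take $\ell=\lceil2(C_0k\bar t^2+k)\rceil$. The probability that an unselected point in either list carries the stored mark is then at most $2e^{-k}$.

**Near pairs.** Let $\rho\le\tau$. For large $C_0$, (8) shows that the selected point belongs to the $\tau$-list except with probability $2e^{-k}$.

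**Far pairs.** Let $\rho\ge C_1t$. Membership in the $t$-list requires either $U/f_\Sigma(X)\le e^{-k}$, which has probability at most $e^{-k}$, or
$$R_t(X)/f_\Sigma(X)\ge e^{-C_0kt^2-k}.$$
Every component of $R_t$ is at distance at least $(C_1-2)t$ from $\Sigma$. By Markov's inequality, subadditivity of the square root, and (F1), the second event has probability at most
$$e^{(C_0kt^2+k)/2}\int\sqrt{R_tf_\Sigma}\le\exp\Big(\tfrac12(C_0kt^2+k)+Ckt^2-\tfrac12k(C_1-2)^2t^2\Big).$$
This is at most $e^{-k}$ for large $C_1$.

False matches, claim (i) and claim (ii) each contribute failure probability at most $2e^{-k}$. □

## D Proofs of the upper bounds

### D.1 Proof of Theorem 5.5

We may assume $n\le Cd^2L^3/\varepsilon^2$, since discarding further samples does not change the order of the bound.

**Estimation.** By (F5), with probability at least $1-\varepsilon$ every $\hat P_r$ is $C\sqrt{dL/n}$-close to $P_r$. This tolerance is at least $2^{-O(L)}$, so rounding to $O(L)$ bits preserves the statement. By (H2), the tolerance is at most $\varepsilon/L$.

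Condition on estimates with this property. They are admissible and independent of $\omega$, and they satisfy
$$\mathrm{KL}(P_r\|\hat P_r)\le K,\qquad\rho(\Sigma_r,\hat\Sigma_r)^2\le K,\qquad K:=CLd^2/n.$$
Write $\rho_{rs}=\rho(\hat\Sigma_r,\hat\Sigma_s)$. Each of the following holds with probability at least $1-\varepsilon$:

- the conclusions of Lemma 5.3 hold for all pairs of classes;
- every $\tilde P_r$ is $(\varepsilon/L)$-close to $\hat P_r$;
- $|J|\le\sqrt d/\varepsilon$;
- $\max_r\zeta_r\le\Delta$.

Call their intersection the *good event*. The deterministic claims below are made on it.

**The graph.** Step 2 of Definition 5.4 and the triangle inequality give, for classes that have arrived,
$$\rho_{rs}\le t\ \Rightarrow\ \mathrm{dist}(r,s)\le g,\qquad\qquad\rho_{rs}\le C_1t\cdot\mathrm{dist}(r,s).\tag{9}$$
Every cycle has length at least $g+2$. A subgraph of minimum degree three would therefore contain a tree of depth $\lceil\log_2N\rceil$ with more than $N$ vertices. So every subgraph has a vertex of degree at most two, and the graph has at most $2N$ edges.

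**Every refit is possible.** Each class is within graph distance $\Delta$ of its center, because choosing itself as center gives a nonnegative value.

When $s$ arrives, distances can only decrease, and only along paths through $s$. If an earlier class $r$ changes center, then a shortest path to its new center passes through $s$. Hence $\mathrm{dist}(r,s)\le\Delta$.

A cluster that changes has therefore gained or lost a class within $\Delta$ of $s$. Its center is within $2\Delta$ of $s$, and all its members are within $3\Delta$. By (9) and (3), each member $r$ satisfies $\rho_{rs}\le\bar t$, so $X_r$ is decoded exactly. Consequently each final cluster holds the best head in the finite family for its laws $\tilde P_r$.

**Error within clusters.** Restricting a linear head to a cluster only enlarges the decision regions of the cluster's members. Start from a head with error at most $\mathrm{OPT}+\varepsilon$, restrict it to each cluster, and apply Lemma A.2. Lemma A.1, used twice, shows that $P_r$ and $\tilde P_r$ agree within $C\varepsilon$ on every decision region. If $h_r$ denotes the stored head of the cluster of $r$, it follows that
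$$\frac1N\sum_rP_r(h_r(x)\ne r)\le\mathrm{OPT}+C\varepsilon.\tag{10}$$

**Routing reaches a nearby class.** Let $x\sim P_r$ and put $u=(qK+1)/\varepsilon$. By Lemma 5.2, the variable $S_{P_r}-S_{\hat P_r}$ has mean at most $qK$, and its negative part has mean at most one. Markov's inequality gives
$$\Pr(S_{\hat P_r}\le S_{P_r}-u)\le\varepsilon.$$
Now suppose $\rho_{rs}>t$. Since $t^2\ge4K$, we have $\rho(\Sigma_r,\hat\Sigma_s)\ge t/2$. Lemma 5.2 gives
$$\Pr(S_{\hat P_s}\ge S_{P_r}-u)\le\exp\Big(\frac u2-\frac{cqt^2}{4B^2}\Big)\le\frac\varepsilon N.$$
The last step uses $qt^2/B^2\ge(CL/\varepsilon)(1+qd^2/n)$, with the constant in the definition of $t$ taken large.

So, except with probability $2\varepsilon$ over $J$ and $x$, the class $\hat r$ of highest score satisfies $\rho_{r\hat r}\le t$. On the good event, (9) then gives $\mathrm{dist}(r,\hat r)\le g$.

**Nearby classes share a cluster.** The final graph does not depend on the shifts. Consider the values $\zeta_v-\mathrm{dist}(v,r)$, and condition on which is largest and on all the others. By memorylessness, the largest exceeds all others by more than $2g$ with probability at least $e^{-2\varepsilon}\ge1-2\varepsilon$.

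In that case every class within distance $g$ of $r$ has the same center as $r$, and the classifier applies $h_r$. A union bound and (10) give $\mathbb E\,\mathrm{err}(\hat h)\le\mathrm{OPT}+C\varepsilon$.

**Memory.** Per class, the mean and the rows take $CLd^{3/2}/\varepsilon$ bits, the heads take $CLd$, and the graph takes $C\log N$. The clusters are determined by the graph and $\omega$. Since $\Delta\le CL^2/\varepsilon$, the mark takes
$$Ck\bar t^2\le C\cdot\frac{dL^3}{\varepsilon^2}\cdot\frac{L^4}{\varepsilon^2}\cdot\frac{L^3}\varepsilon\Big(\sqrt d+\frac{d^2}n\Big)=CL^{10}\varepsilon^{-5}\Big(d^{3/2}+\frac{d^3}n\Big)$$
bits, which dominates the rest. □

*Remark D.1 (The random string hides no memory).* The argument of Newman [1991] applies. The learner uses the data only through the rounded estimates, which take $2^{O(Nd^2L)}$ admissible values. The true instances have a net of that size, accurate to $\varepsilon$ in total variation for each class. By Hoeffding's inequality, some fixed list of $O(Nd^2L/\varepsilon^2)$ strings reproduces the expected error within $\varepsilon$ for all these cases at once. A random index into the list costs $O(L)$ bits of state.

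### D.2 Proof of Theorem 3.1 and Remark 3.2

The upper bound on $m^\star$ is Theorem 5.5, with $\varepsilon$ divided by a constant.

For $m^\star_{\rm lin}$, store every rounded $\hat P_r$ and output a linear head within $\varepsilon$ of optimal for these laws. Lemma A.1 bounds the excess error by $C\varepsilon$, and we again rescale $\varepsilon$.

If the covariances are equal, store only the means and one head. At each class $s$, refit the head within the family of Lemma A.2, using the laws $\mathcal N(\hat\mu_r,\hat\Sigma_s)$. Lemma A.1 applies as before, and the state takes $CLd$ bits per class.

For the lower bounds, take the instances of Theorems 4.1 and 4.2 with $\mathrm{OPT}\le0.05$ and learner error at least $0.15$. Under (H3) they satisfy Assumption 2.1, and their excess error is at least $0.1>\varepsilon$. □
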